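# On the Worst Case Limit of Probabilistic Complexity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kon's theorem that, for a linear problem on the unit ball of a separable Banach space, the minimal error attainable with probability $1-\delta$ from $n$ adaptive linear measurements tends to the minimal worst case error as $\delta\to0$. The proof is an induction on $n$, based on Fubini's theorem and a dimension count. It also weakens the hypotheses: the target space may be any dual space rather than a uniformly convex one. For an arbitrary target the limit is at least half of the worst case error, so Kon's Brownian counterexample is extremal.

## 1. Introduction

This paper concerns what an algorithm can gain by being allowed to fail on a set of very small probability. For problem elements in a bounded set, it was conjectured in [TWW, §8.5] that the gain disappears as this probability tends to $0$. Kon [K] proved this for information complexity when the error is measured in a uniformly convex space, and showed that it can fail in other spaces. Heinrich [H] had earlier treated imbeddings of periodic Sobolev spaces by explicit estimates. Our purpose is to give a simple proof of the main theorem of [K], which is Theorem 3 there.

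We first describe the results; precise definitions are in Section 2. Throughout, $S:F\to G$ is a bounded linear operator between real Banach spaces, $F$ is separable, and $\mu$ is a Borel probability measure on the closed unit ball $F_0$ of $F$. We approximate $Sf$ by $\phi(Nf)$, where the information $Nf$ consists of the values of $n$ bounded linear functionals and $\phi$ is any map. The minimal radius $R^{\rm wor}(n)$ is the infimum of the error bounds that can be guaranteed on all of $F_0$. The radius $R^{\rm prob}_\delta(n)$ is the corresponding infimum when a set of measure at most $\delta$ may be discarded.

In [K] the measure is assumed to be *nonvanishing*. We use only a consequence of this assumption, and call measures with that property *weakly nonvanishing*. They include Gaussian measures of full support, conditioned to $F_0$.

**Theorem 1:** *Let $\mu$ be weakly nonvanishing. Let $G$ be uniformly convex or, more generally, a dual Banach space. Then for every $n\ge0$, for adaptive as well as for nonadaptive information,*

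$$\lim_{\delta\to0}R^{\rm prob}_\delta(n)=R^{\rm wor}(n).$$

*Consequently ${\rm card}^{\rm prob}_\delta(\epsilon)\to{\rm card}^{\rm wor}(\epsilon)$ as $\delta\to0$, at each continuity point $\epsilon$ of the worst case $\epsilon$-cardinality ${\rm card}^{\rm wor}$.*

Since $R^{\rm prob}_\delta(n)\le R^{\rm prob}_0(n)\le R^{\rm wor}(n)$, it follows that discarding a null set does not change the minimal radius.

The only earlier proof we know is that of [K]. It estimates sets of approximate centers through the modulus of convexity, proves continuity of local radii, and decomposes the measure. It then controls conditional measures on moving subspaces, in order to construct a partially defined limit of information operators and extend it.

None of these steps is needed here. We use $\mu$ once, to find larger and larger finite dimensional flats in which the discarded set has less volume than a small ball. By Fubini's theorem, this property survives a measurement if the measured value is moved slightly. We can therefore take limits one measurement at a time. The whole proof consists of Lemmas 3.1, 3.2 and 4.1 and the short argument that follows them.

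From [K] we keep the plan of taking a limit of nearly optimal information with the help of finite dimensional sections, the recursion (2.2), and the passage to an increasing sequence of sets. Reduction to finite dimension is classical for Gelfand numbers, and for approximation numbers when the operator is compact or the target is a dual space [CS, §2.7]. Gelfand numbers determine $R^{\rm wor}(n)$ only up to a factor of $2$, however, and adaption can help [KN], so these results do not give the exact limit. A related construction, in which the fibers of new adaptive information are approximated by those of given information, appears in [HNW, Theorem 1]. The limits of sets used in Section 3 are standard [Be].

The same argument gives two further results.

**Theorem 2:** *Under the hypotheses of Theorem 1, $R^{\rm prob}_\delta(N)\to R^{\rm wor}(N)$ as $\delta\to0$ for each fixed nonadaptive information operator $N$.*

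This is stated in [K] for adaptive $N$ as well, but it fails in that generality. Section 5 gives an example, and also explains why we count only information operations in the cost.

**Theorem 3:** *If $\mu$ is weakly nonvanishing and $G$ is any Banach space, then*

$$\tfrac12R^{\rm wor}(n)\le\lim_{\delta\to0}R^{\rm prob}_\delta(n)\le R^{\rm wor}(n).$$

*The second inequality is an equality if $S$ is compact.*

**Remark:** Kon's example [K, Theorem 4] shows that the factor $\frac12$ is attained, so Theorem 1 needs some hypothesis on $G$. We include a brief verification. Let $F=\{f\in C[0,1]:f(0)=0\}$ with the supremum norm, and let $\mu$ be Wiener measure conditioned to $F_0$. Let $G$ be the same space with norm $\|f\|_\infty+|f(\frac12)|$, and let $S$ be the identity. Put $I_j=[\frac12-\frac1j,\frac12+\frac1j]$ for $j\ge3$.

The sets $A_j=\{f\in F_0:|f-f(\frac12)|\le1\text{ on }I_j\}$ increase to $F_0$. Let $h_j(t)=\max(0,1-j|t-\frac12|)$. For $f\in A_j$ the function

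$$f-f(\tfrac12)h_j=(1-h_j)f+h_j\,\bigl(f-f(\tfrac12)\bigr)$$

vanishes at $\frac12$ and has absolute value at most $1$. Hence $R^{\rm prob}_\delta(1)\le1$ for all $\delta>0$.

Now take any nonzero $L\in F^*$, a vector $v$ with $Lv=1$, and $0<\theta<1$. Choose $f_j\in F$ supported in $I_j$ with $\|f_j\|_\infty=f_j(\frac12)=\theta$ and $f_j(\frac12+\frac1{2j})=-\theta$. Since $L$ is represented by a measure, $Lf_j$ has a limit $y$ by dominated convergence. For large $j$ the functions $\tilde f_j=f_j+(y-Lf_j)v$ lie in $F_0\cap L^{-1}(y)$. For every $g\in G$, continuity of $g$ gives

$$\liminf_j\|\tilde f_j-g\|_G\ge|\theta+g(\tfrac12)|+|\theta-g(\tfrac12)|\ge2\theta .$$

As $\|S\|\le2$, we get $R^{\rm wor}(1)=2$. By Theorem 3, $\lim_{\delta\to0}R^{\rm prob}_\delta(1)=1$.

## 2. Background and Definitions

Our terminology follows [TWW] and [K]. We write $B(f,\eta)$ for the open ball in $F$ with center $f$ and radius $\eta$, and $B=B(0,1)$. Distance in $F$ is denoted by $d$.

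**Definition 2.1:** An *adaptive information operator* of cardinality $n$ is a map $Nf=(y_1,\dots,y_n)$ with $y_i=L_i(y_1,\dots,y_{i-1})f$. Each functional $L_i(y_1,\dots,y_{i-1})\in F^*$ depends on the earlier values in an arbitrary, possibly nonmeasurable, way. The operator is *nonadaptive* if there is no such dependence. Requiring the functionals to have norm $1$ would change none of the minimal radii below.

**Definition 2.2:** For bounded $E\subset G$ let ${\rm Rad}\,E=\inf_{g\in G}\sup_{e\in E}\|e-g\|$, with ${\rm Rad}\,\emptyset=0$. For bounded $A\subset F$ let

$$R(N,A)=\sup_y{\rm Rad}\,S\bigl(A\cap N^{-1}(y)\bigr),\qquad r_n(A)=\inf_{{\rm card}\,N=n}R(N,A).$$

The infimum is over adaptive or over nonadaptive operators; we fix one of these two classes throughout. In particular $r_0(A)={\rm Rad}\,SA$.

The worst case radii are $R^{\rm wor}(N)=R(N,F_0)$ and $R^{\rm wor}(n)=r_n(F_0)$. The probabilistic radii $R^{\rm prob}_\delta(N)$ and $R^{\rm prob}_\delta(n)$ are the infima of $R(N,A)$ and $r_n(A)$ over Borel sets $A\subset F_0$ with $\mu(A)\ge1-\delta$. In either setting, the *$\epsilon$-cardinality* is the least cardinality of an operator with radius at most $\epsilon$, or $\infty$ if there is none.

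Clearly $r_n(A)$ is nondecreasing in $A$ and nonincreasing in $n$. Replacing $L_i(y)$ by $L_i(y/\theta)$ shows that $r_n(\theta A)=\theta r_n(A)$ for $\theta>0$. Since $\theta F_0\subset B\subset F_0$ when $\theta<1$,

$$r_n(B)=R^{\rm wor}(n).\tag{2.1}$$

For $n\ge1$, put $m=1$ in the adaptive case and $m=n$ in the nonadaptive case. Then

$$r_n(A)=\inf_M\ \sup_{f\in F}\ r_{n-m}\bigl(A\cap(f+\ker M)\bigr),\tag{2.2}$$

where $M$ ranges over bounded linear maps $F\to\mathbb R^m$. In the nonadaptive case this is the definition. In the adaptive case it holds because $N$ consists of a first functional together with, for each of its values, a freely chosen operator of cardinality $n-1$.

A *flat* is a translate $H$ of a finite dimensional subspace of $F$. We write $|E|_H$ for the Lebesgue measure of $E\cap H$ in $H$, using counting measure when $H$ is a point. The normalization will never matter.

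A nonvanishing measure in the sense of [K, Definition 2.3] has the following property. For each finite dimensional subspace $U$, Lebesgue measure on the sections $F_0\cap(b+U)$ is absolutely continuous with respect to the conditional measures of $\mu$ on them. There is also a condition on marginals, which we do not need.

**Definition 2.3:** The measure $\mu$ is *weakly nonvanishing* if there are finite dimensional subspaces $U_1\subset U_2\subset\cdots$ with dense union in $F$ such that, for each $k$ and each Borel set $Z\subset F_0$,

$$\mu(Z)=0\quad\Longrightarrow\quad|Z|_{b+U_k}=0\ \text{ for $\mu$-almost every }b.\tag{2.3}$$

A null set has conditional measure $0$ on almost every section. Thus a nonvanishing measure satisfies (2.3) for any choice of the $U_k$. Since $F$ is separable, it is weakly nonvanishing.

The standard examples can be checked directly. Let $\nu$ be a centered Gaussian measure with support $F$. Its Cameron–Martin space is dense, and translations by elements of that space preserve $\nu$-null sets [B, §§2.4, 3.6]. Choose the $U_k$ inside it. If $\nu(Z)=0$, then

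$$\int_F|Z|_{b+U_k}\,d\nu(b)=\int_{U_k}\nu(Z-u)\,du=0.$$

So $\nu$ conditioned to $F_0$ is weakly nonvanishing. The same computation applies to mixtures of the dilates $\nu(\cdot/\sqrt t)$, $t>0$, as in the orthogonally invariant measures of [K, (2.1)].

## 3. Slices and Limits in Banach Spaces

**Definition 3.1:** A Borel set $Z\subset F$ is *$\eta$-small* in a flat $H$ if

$$|Z|_H<|B(f,\eta)|_H\qquad(f\in H).$$

The right side does not depend on the choice of $f\in H$. When $H=\{f\}$, the condition says that $f\notin Z$.

**Lemma 3.1:** *Let $Z$ be $\eta$-small in the flat $H=f+V$, and let $W$ be a subspace of $V$. Then there is $f'\in H$ with $\|f'-f\|<\eta$ such that $Z$ is $2\eta$-small in $f'+W$.*

*Proof:* By Fubini's theorem, $|Z|_{H'}<|B(f,\eta)|_{H'}$ for some translate $H'\subset H$ of $W$. In particular $H'$ contains a point $f'$ of $B(f,\eta)$. Finally, $B(f,\eta)\subset B(f',2\eta)$. $\square$

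**Definition 3.2:** The (Kuratowski) *lower limit* of a sequence of nonempty sets $H_k\subset F$ is the closed set

$${\rm Li}\,H_k=\{f\in F:d(f,H_k)\to0\}.$$

It consists of the limits of convergent sequences $f_k\in H_k$. It is a subspace if the $H_k$ are subspaces, and it can only grow when we pass to a subsequence.

**Lemma 3.2:** *Let $W_k\subset V_k$ be subspaces of $F$ with $\dim V_k/W_k\le m$. After passing to a subsequence, there is a bounded linear map $M:F\to\mathbb R^m$ such that*

$$({\rm Li}\,V_k)\cap\ker M={\rm Li}\,W_k .$$

*Proof:* The functions $d(\cdot,W_k)$ are $1$-Lipschitz and vanish at $0$. By a diagonal argument on a countable dense set, we may assume that they converge pointwise on $F$. Put $V={\rm Li}\,V_k$ and $W={\rm Li}\,W_k$.

Given $v^0,\dots,v^m\in V$, choose $v^i_k\in V_k$ with $v^i_k\to v^i$. There are unit vectors $a_k\in\mathbb R^{m+1}$ with $\sum_ia^i_kv^i_k\in W_k$. Let $a$ be a cluster point of the $a_k$, and let $v=\sum_ia^iv^i$. The convergent sequence $d(v,W_k)$ has a subsequence tending to $0$, so $v\in W$. Since $a\ne0$, this shows that $\dim V/W\le m$.

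Take an injective linear map $V/W\to\mathbb R^m$ and extend it boundedly to $F/W$ by the Hahn–Banach theorem. Its composition with the quotient map is the required $M$. $\square$

## 4. Proof of Theorems 1 and 2

A uniformly convex Banach space is reflexive (Milman–Pettis), hence a dual space. In a dual space, closed balls are weak-$*$ compact (Banach–Alaoglu). This is all we use about $G$.

**Lemma 4.1:** *Let $G$ be a dual space. Let $H_k$ be flats, let $A_k\subset F_0$ be Borel sets, and let $\eta_k\to0$. Suppose that for every $k$,*

$$B\setminus A_k\ \text{ is $\eta_k$-small in }H_k\qquad\text{and}\qquad r_n(A_k\cap H_k)<r.$$

*Then the set $C=B\cap{\rm Li}\,H_k$ satisfies $r_n(C)\le r$.*

*Proof:* We use induction on $n$, and may assume that $C\neq\emptyset$.

Let $n=0$. Choose $g_k\in G$ within distance $r$ of every point of $S(A_k\cap H_k)$. Given $f\in C$, take $f_k\in H_k$ with $f_k\to f$. By Lemma 3.1 with $W=\{0\}$, we can move each $f_k$ within $H_k$ by less than $\eta_k$ so that $f_k\notin B\setminus A_k$. Since $B$ is open, $f_k\in B$ for large $k$, and then $f_k\in A_k\cap H_k$. Therefore

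$$\limsup_k\|Sf-g_k\|\le r\qquad\text{for all }f\in C.\tag{4.1}$$

The $g_k$ are thus bounded and have a weak-$*$ cluster point $g$. Closed balls are weak-$*$ closed, so $\|Sf-g\|\le r$ for all $f\in C$. Hence $r_0(C)\le r$.

Now let $n\ge1$, and let $V_k$ be the subspace parallel to $H_k$. By (2.2) there are bounded linear maps $M_k:F\to\mathbb R^m$ such that, with $W_k=V_k\cap\ker M_k$,

$$r_{n-m}\bigl(A_k\cap(h+W_k)\bigr)<r\qquad\text{for all }h\in H_k.\tag{4.2}$$

Pass to the subsequence given by Lemma 3.2, which can only enlarge $C$, and let $M$ be the map given by that lemma.

Fix $f\in C$ and take $f_k\in H_k$ with $f_k\to f$. By Lemma 3.1, we can move each $f_k$ within $H_k$ by less than $\eta_k$ so that $B\setminus A_k$ is $2\eta_k$-small in $H'_k=f_k+W_k$. By (4.2) and the induction hypothesis,

$$r_{n-m}(B\cap{\rm Li}\,H'_k)\le r.$$

If $x\in C\cap(f+\ker M)$, then $x-f\in({\rm Li}\,V_k)\cap\ker M={\rm Li}\,W_k$, so $x\in B\cap{\rm Li}\,H'_k$. Hence

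$$r_{n-m}\bigl(C\cap(f+\ker M)\bigr)\le r.$$

This holds for every coset of $\ker M$ that meets $C$, so (2.2) gives $r_n(C)\le r$. $\square$

*Proof of Theorem 1:* As $\delta$ decreases to $0$, $R^{\rm prob}_\delta(n)$ increases to a limit which is at most $R^{\rm wor}(n)$. Let $r$ exceed this limit. We must show that $R^{\rm wor}(n)\le r$.

Choose Borel sets $E_j\subset F_0$ with $\mu(E_j)\ge1-2^{-j}$ and $r_n(E_j)<r$. Replace $E_j$ by $\bigcap_{i\ge j}E_i$. The new sets increase, their measures tend to $1$, and still $r_n(E_j)<r$. The sets $B\setminus E_j$ then decrease to a $\mu$-null set $Z$.

By (2.3), and since there are only countably many $k$, there is a single $b$ such that $|Z|_{H_k}=0$ for all the flats $H_k=b+U_k$. As $|B|_{H_k}$ is finite, $|B\setminus E_j|_{H_k}\to0$ as $j\to\infty$. So for each $k$ we can take $A_k=E_{j(k)}$ with $j(k)$ so large that $B\setminus A_k$ is $\frac1k$-small in $H_k$. The $U_k$ increase and have dense union, so ${\rm Li}\,H_k=F$. Lemma 4.1 and (2.1) now give

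$$R^{\rm wor}(n)=r_n(B)\le r.$$

For the cardinalities, we always have ${\rm card}^{\rm prob}_\delta(\epsilon)\le{\rm card}^{\rm wor}(\epsilon)$. Let $\epsilon$ be a continuity point and let $n<{\rm card}^{\rm wor}(\epsilon)$. Then $n<{\rm card}^{\rm wor}(\epsilon')$ for some $\epsilon'>\epsilon$, so $R^{\rm wor}(n)\ge\epsilon'>\epsilon$. For all small $\delta$ we therefore have $R^{\rm prob}_\delta(n)>\epsilon$, and hence ${\rm card}^{\rm prob}_\delta(\epsilon)>n$. $\square$

*Proof of Theorem 2:* Let $r>\lim_{\delta\to0}R^{\rm prob}_\delta(N)$. Construct $A_k$ and $H_k$ as above, now with $R(N,A_k)<r$, and put $W_k=U_k\cap\ker N$.

We first check that ${\rm Li}\,W_k=\ker N$. By density, $N(U_l)=N(F)$ for some $l$, so $N$ has a linear right inverse $T:N(F)\to U_l$. If $u_k\in U_k$ and $u_k\to w\in\ker N$, then $u_k-TNu_k$ lies in $W_k$ for $k\ge l$ and tends to $w$.

Given $f\in B$, Lemma 3.1 provides $f_k\to f$ such that $B\setminus A_k$ is $\frac2k$-small in $f_k+W_k$. The operator $N$ is constant on this flat, so the case $n=0$ of Lemma 4.1 gives $r_0(B\cap(f+\ker N))\le r$. Thus $R(N,B)\le r$. Since $N$ is linear, scaling as in (2.1) gives $R^{\rm wor}(N)=R(N,B)\le r$. $\square$

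## 5. General Target Spaces and the Proof of Theorem 3

*Proof of Theorem 3:* The hypothesis on $G$ was used only to pass from (4.1) to $r_0(C)\le r$. For any $G$, (4.1) implies $\|Sf-Sf'\|\le2r$ for $f,f'\in C$, so $r_0(C)\le2r$. The induction step carries this bound along unchanged. Hence Lemma 4.1 holds with the conclusion $r_n(C)\le2r$, and the proof of Theorem 1 gives $R^{\rm wor}(n)\le2r$.

If $S$ is compact, then $SC$ contains a finite $\alpha$-net for each $\alpha>0$. By (4.1), some $g_k$ is within $r+\alpha$ of every point of this net. Thus $r_0(C)\le r+2\alpha$ for every $\alpha$, and Lemma 4.1 holds with its original conclusion. $\square$

**Remarks:**

**1.** Theorem 2 does not extend to all adaptive operators, as is asserted in [K, Theorem 2]. Let $F$ be Euclidean $\mathbb R^3$, let $\mu$ be normalized Lebesgue measure on $F_0$, and let $Sx=x_2\in\mathbb R$. Define

$$Nx=(x_1,x_2)\ \text{ if }x_1\ne0,\qquad Nx=(x_1,x_3)\ \text{ if }x_1=0.$$

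Discarding the plane $x_1=0$ gives $R^{\rm prob}_\delta(N)=0$ for all $\delta\geq 0$. The fiber $N^{-1}(0,0)$ shows that $R^{\rm wor}(N)=1$. This does not affect Theorem 1, in which the information may be changed.

**2.** Theorem 13(i) of [K] concerns a total cost that includes a combinatory cost, which may depend on $N$ in any way. Convergence requires some restriction on that dependence. In the example above, let each functional cost $1$, and let the combinatory cost be $0$ for this $N$ and $3$ for every other operator. For $\epsilon=\frac12$ the probabilistic complexity is $2$ for all $\delta$, attained by the single linear algorithm $\phi(y)=y_2$. The worst case complexity is $4$, and it is at most $4$ for every $\epsilon$.
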